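# Sharp Thresholds on the Number of Random Fourier Measurements for Block RIP with Long Blocks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Pan and Gao bounded the number of random Fourier measurements needed for the block restricted isometry property (RIP) by $O(sd\log q\log(sd\log q)\log^2 s)$, for signals occupying $s$ out of $q$ blocks of length $d$. We determine how far this bound can be lowered for long blocks, including the leading constant. Let $d\to\infty$ and $q/(s\log d)\to\infty$. Suppose that either $\log^2(2s)\log q=o(\log d)$, or $s$ is fixed and $q\le d^{c}$ for a small $c=c(s,\delta)$. Then, under the usual normalization, block RIP with a fixed constant $\delta$ has a sharp threshold at $sd\log d/I(\delta)$ measurements. Here $I$ is given by a variational problem over band-limited functions, and $I(\delta)\sim\delta^2/(2K)$ as $\delta\to0$, with $K=0.68698\ldots$. For $s=2$ and $q=d^{\alpha+o(1)}$, we find the threshold for every $\alpha>0$, to leading order as $\delta\to0$. It has three phases, separated by $\alpha=1/3$ and $\alpha=1/2$.**

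## I. Introduction

Model based compressive sensing uses the structure of a signal's support to save measurements [2]. A basic model is block sparsity, in which a signal of length $N=qd$ occupies $s$ out of $q$ blocks of $d$ consecutive entries. In [3], the authors showed that block RIP guarantees stable recovery of such signals. In [1], Pan and Gao stated that $O(sd\log q\log(sd\log q)\log^2s)$ random rows of the discrete Fourier transform (DFT) give block RIP, by adapting the method of [4].

The bound of [4] for ordinary sparsity $k$ has since been improved in [5] and [6], and then to $O(k\log(2k)\log(2eN/k))$ in [7]. Lower bounds are known for the DFT [8] and for Walsh matrices [9]. For block sparse signals, the authors of [10] used time-localized signals to show that nonadaptive $\ell_2/\ell_2$ recovery needs $\Omega(sd\log(q/s))$ Fourier samples. These results concern orders of magnitude. The matrix Chernoff inequality [11] gives an explicit constant, which we show is not optimal for long blocks.

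The closest exact result is that of Sen and Virág [12]. They expressed the top eigenvalue of a random Toeplitz matrix with independent diagonals through the constant $K$ of [13]. The top eigenvalue of random Vandermonde matrices was bounded in [14]. Both problems correspond to a single fixed band, whereas block RIP must hold on all $\binom qs$ supports at once.

In this paper, we prove three results for Bernoulli row selection with $M$ expected rows.

- When $sd\to\infty$ and $sd\ll M\ll N$, block RIP needs $(1-o(1))sd\log(sd)/I(\delta)$ rows (Theorem 1).
- This number also suffices under either long-block condition of the abstract (Theorem 2).
- For order two, small $\delta$ and polynomially many blocks, the threshold starts to depend on $q$ at $q=d^{1/3}$. We prove matching bounds beyond this point (Theorem 3).

Our proofs do not rely on [1].

## II. Preliminaries and Problem Formulation

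We write $e(u)=e^{2\pi iu}$ and $\mathbb T=\mathbb R/\mathbb Z$. Logarithms are natural, and "w.h.p." means with probability tending to one.

*Definition 1:* Divide $\mathbb Z_N$ into blocks $\mathbf b_j=\{jd,\dots,jd+d-1\}$, $j\in\mathbb Z_q$. A *support* is a set $S\subset\mathbb Z_q$ of size $s$. A vector is *$s$-block sparse* if it vanishes outside the blocks of some support.

Let $\mathbf\Phi=(N^{-1/2}e(tl/N))_{t,l}$ be the DFT matrix. Let $\tau_t$, $t\in\mathbb Z_N$, be independent Bernoulli variables of mean $p=M/N$, and let $\mathbf F$ consist of the rows with $\tau_t=1$. Put
$$\mu=M/(sd)=pq/s.$$
Extend $\tau$ periodically to $\mathbb Z$. For an interval $T$ of at most $N$ integers, set
$$D_T(w)=\sum_{t\in T}(\tau_t/p-1)w(t),$$
and write $D$ for the sum over a full period. For a unit vector $\mathbf x$ we have $p^{-1}\|\mathbf{Fx}\|_2^2-1=D(|\mathbf{\Phi x}|^2)$.

*Definition 2:* Let $\delta^\pm$ be the maximum of $\pm D(|\mathbf{\Phi x}|^2)$ over unit $s$-block sparse $\mathbf x$. The *block RIP constant* is $\delta_{s|d}=\max(\delta^+,\delta^-)$.

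*Remark 1:* The definition in [1] allows any rescaling of $\mathbf F$, although its proof uses the scaling above. The best rescaling gives the constant $\delta^\circ_{s|d}=(\delta^++\delta^-)/(2+\delta^+-\delta^-)$, and
$$\min(\delta^+,\delta^-)\le\delta^\circ_{s|d}\le\delta_{s|d}.\tag{1}$$

Let $\chi(u)=e^u-1-u$. Its Legendre transform is $H(u)=(1+u)\log(1+u)-u$.

*Definition 3:* A *profile* is a function $a$ on a measure space with $0\le a\le1$ and $\int a\le1$. Set
$$m_k(a)=\int a^k,\qquad\psi_a(\theta)=\int\chi(\theta a)=\sum_{k\ge2}\frac{m_k(a)\theta^k}{k!},\qquad J_a(\delta)=\sup_{\theta\ge0}\,[\theta\delta-\psi_a(\theta)].$$
Let $\mathcal P$ be the set of unit vectors $g\in L^2(\mathbb R)$ with $\hat g$ supported in $[-\frac12,\frac12]$. For such $g$, the function $|g|^2$ is a profile, and we write $m_k(g)$, $\psi_g$, $J_g$. Define
$$I(\delta)=\inf_{g\in\mathcal P}J_g(\delta),\qquad K=\sup_{g\in\mathcal P}\|g\|_4^4 .$$
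The value $K=0.686981\ldots$ is known [12], [13].

Our problem is to locate the value of $M$ at which the event $\delta_{s|d}\le\delta$ becomes likely. We use three published results.

*Fact A* (Riesz–Sobolev inequality on $\mathbb T$, due to Baernstein; see [15, (1.8)]): For nonnegative $u,y,z$, we have $\langle u*y,z\rangle\le\langle u^\#*y^\#,z^\#\rangle$, where $\#$ denotes symmetric decreasing rearrangement.

*Fact B* [6, Theorem 1.1]: There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $V_1,\dots,V_m$ be independent copies of $V\in\mathbb C^n$ with $\|V\|_\infty\le1$. Let $\mathcal C\subset\{z:\|z\|_1\le\sqrt\rho\}$ and $0<\epsilon<c_2$. If $m\ge c_0\epsilon^{-2}\rho\log(en)\log^2(\rho/\epsilon)$, then with probability at least $1-2e^{-\epsilon^2m/\rho}$,
$$\sup_{z\in\mathcal C}\Big|\frac1m\sum_i|\langle z,V_i\rangle|^2-E|\langle z,V\rangle|^2\Big|\le c_1\epsilon\Big(1+\sup_{z\in\mathcal C}E|\langle z,V\rangle|^2\Big).$$

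*Fact C* (Gärtner–Ellis [16, Theorem 2.3.6]): Let $Y$ be a sequence of random vectors of fixed dimension. Suppose $\mu\to\infty$ and $\mu^{-1}\log Ee^{\mu\langle\theta,Y\rangle}\to\Lambda(\theta)$, with $\Lambda$ finite and differentiable everywhere. Then $\liminf\mu^{-1}\log P(Y\in O)\ge-\inf_O\Lambda^*$ for open sets $O$, where $\Lambda^*$ is the Legendre transform.

## III. Block RIP Thresholds for Fourier Measurements

We begin with elementary properties of the rate function.

**Lemma 1:** Let $a,a'$ be profiles on the same space, $\delta>0$ and $\theta\ge0$.

(a) If $m_2(a)\le m$, then $J_a(\delta)\ge mH(\delta/m)$. Also $J_a(c\delta)\le c^2J_a(\delta)$ for $c\ge1$.

(b) $|\psi_a(\theta)-\psi_{a'}(\theta)|\le\theta e^\theta\|a-a'\|_1$, and $J_a(\delta)$ is $L^1$-continuous at every $a\neq0$.

(c) $KH(\delta/K)\le I(\delta)\le H(\delta)/K$.

(d) Write $I=I(\delta)$. Every $g\in\mathcal P$ has a $\theta\in[I/\delta,2I/\delta]$ with $\theta\delta-\psi_g(\theta)\ge I$.

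*Proof:* The power series gives $\psi_a\le m\chi$ and $\psi_a(c\theta)\ge c^2\psi_a(\theta)$, which imply (a). The inequality in (b) follows from the mean value theorem. Continuity follows because only $\theta\le2\delta/m_2(a)$ matters in the supremum.

The lower bound in (c) follows from (a). Jensen's inequality for the probability density $|g|^2$ gives $m_k\ge m_2^{k-1}$. Hence $\psi_g(\theta)\ge\chi(m_2\theta)/m_2$ and $J_g(\delta)\le H(\delta)/m_2$, which gives the upper bound.

For (d), put $\Theta=2I/\delta$. If the maximizer in $J_g(\delta)$ is at most $\Theta$, take it. Otherwise $\psi_g'(\Theta)\le\delta$, so $\psi_g(\Theta)\le\Theta\psi_g'(\Theta)/2\le I$, and we take $\theta=\Theta$. In both cases $\theta\delta\ge I$. ■

The next lemma turns a rare local event into a likely global one.

**Lemma 2:** Fix a sign and $\delta'>\delta>0$. Let $\pi$ be the probability that $\pm D_T(|\mathbf{\Phi x}|^2)>\delta'$ for some unit $s$-block sparse $\mathbf x$. If $\mu\to\infty$ and $\pi\lfloor N/|T|\rfloor\to\infty$, then $\delta^\pm>\delta$ w.h.p.

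*Proof:* Translating $\mathbf{\Phi x}$ does not change the support of $\mathbf x$. Thus the event occurs independently, with probability $\pi$, on each of $k=\lfloor N/|T|\rfloor$ disjoint translates of $T$. W.h.p. it occurs on at least $k\pi/2$ of them.

On each such translate, choose a witness $\mathbf x$ depending only on the selectors inside it. Since $|\mathbf{\Phi x}|^2\le sd/N$, the remaining part of $D(|\mathbf{\Phi x}|^2)$ has conditional mean zero and variance at most $1/\mu$. The expected number of witnesses whose remainder exceeds $\delta'-\delta$ in modulus is therefore $o(k\pi)$. Markov's inequality completes the proof. ■

**Theorem 1:** Fix $\delta,\varepsilon\in(0,1)$, and let $sd\to\infty$, $\mu\to\infty$ and $p\to0$.

(a) If $M\le(1-\varepsilon)sd\log(sd)/I(\delta)$, then $\delta_{s|d}\ge\delta^+>\delta$ w.h.p.

(b) If $\delta<K$ and $M\le(1-\varepsilon)sd\log(sd)/[KH(-\delta/K)]$, then $\delta^\circ_{s|d}>\delta$ w.h.p.

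*Proof:* Fix $L\ge1$ and $g\in\mathcal P$ with $\hat g\in C_c^\infty(-\frac12,\frac12)$, and put $a=|g|^2\mathbf 1_{[-L,L]}$. Let $n=q/s=\mu/p\to\infty$ and $T=[-Ln,Ln]\cap\mathbb Z$. Place the numbers $\hat g(l/sd)$, $|l|<sd/2$, consecutively in the first $s$ blocks, and normalize to obtain $\mathbf x$. By convergence of Riemann sums, $f_0=\mathbf{\Phi x}$ satisfies
$$a_t:=n|f_0(t)|^2=|g(t/n)|^2+o(1)\quad\text{uniformly on }T.$$
For $U=D_T(|f_0|^2)$ and every real $\theta$,
$$\frac1\mu\log Ee^{\mu\theta U}=\frac1{pn}\sum_{t\in T}\Big[\log\big(1+p(e^{\theta a_t}-1)\big)-p\theta a_t\Big]\longrightarrow\psi_a(\theta).\tag{2}$$

For (a), Lemma 1(a),(b) and density allow us to choose $\delta<\delta'<\delta''$, $g$ and $L$ with $J_a(\delta'')<(1+\varepsilon)I(\delta)$. By Fact C, eventually
$$P(U>\delta')\ge e^{-(1+\varepsilon)I(\delta)\mu}\ge(sd)^{-1+\varepsilon^2}.$$
Since $N/|T|$ has order $sd$, Lemma 2 applies.

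For (b), the function $\chi(u)/u^2=\int_0^1(1-y)e^{yu}dy$ is increasing. Hence $\psi_a(-\theta)\ge m\chi(-\theta)$ for $\theta\ge0$, where $m=m_2(a)$. This gives $\psi_a^*(-\delta'')\le mH(-\delta''/m)$ for $\delta''<m$. Taking $m$ close to $K$ and $\delta''$ close to $\delta$, the same argument gives $\delta^->\delta$ w.h.p. Part (a) also applies, because $KH(-\delta/K)\ge\delta^2/(2K)\ge I(\delta)$. Now use (1). ■

To show that Theorem 1(a) is sharp, we must handle all supports. For $0<\eta<1$ put
$$R_S=\bigcup_{j\in S}\Big[\frac jq,\frac{j+1}q\Big]\subset\mathbb T,\qquad E_S=R_S+\Big[-\frac\eta{2q},\frac\eta{2q}\Big],\qquad\sigma=\frac{(1+\eta)s}q.$$
Let $\mathcal H_S$ be the set of unit vectors $h\in\ell^2(\mathbb Z)$ of the form $h(t)=\int_{E_S}\hat h(\zeta)e(\zeta t)d\zeta$. Since $|E_S|\le\sigma$, we have $\|h\|_\infty\le\|\hat h\|_1\le\sqrt\sigma$.

If $w$ is real with $\|w\|_1\le1$ and $\|w\|_\infty\le\sigma$, then $|w|/\sigma$ is a profile for $\sigma$ times counting measure. We write $m_k(w)$, $\psi_w$, $J_w$ for this profile, and $m_k(h)$, $\psi_h$, $J_h$ when $w=|h|^2$.

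The next lemma shows that adjacent blocks are the worst support and that very few supports come close. Part (a) follows the Hardy–Littlewood principle that rearranging a spectrum increases even moments [17]. The equality case used in (b) is a relative of [15, Theorem 1.3], and we prove it directly.

**Lemma 3:** Fix $\delta>0$, and let $h\in\mathcal H_S$ with $\sigma\le1/2$.

(a) We have $m_2(h)\le K$. As $\sigma\to0$, we have $J_h(\delta)\ge I(\delta)-o(1)$, uniformly in $s,\eta,S,h$.

(b) There is $\gamma=\gamma(s,\delta)>0$ with the following property. If $\eta\le1/(36s^3)$ and $q\ge q_0(s,\delta)$, then $J_h(\delta)\ge(1+\gamma)I(\delta)$, unless $S$ is a translate of one of at most $s$ exceptional supports.

*Proof:* For a symmetric decreasing $v$, write $u\prec v$ if $\int_Eu\le\int_{E^\#}v$ for all measurable $E\subset\mathbb T$. This relation depends only on $u^\#$, and it implies $\langle u,z\rangle\le\langle v,z^\#\rangle$ for $z\ge0$. Convolution preserves symmetric decreasing functions. So if $u\prec v$, Fact A gives
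$$\langle u*y,z\rangle\le\langle u^\#,y^\#*z^\#\rangle\le\langle v*y^\#,z^\#\rangle,$$
that is, $u*y\prec v*y^\#$. By induction, $u_1*\dots*u_k\prec u_1^\#*\dots*u_k^\#$. Applying this to each factor of the inner product gives, for nonnegative functions,
$$\langle u_1*\dots*u_k,\ v_1*\dots*v_k\rangle\le\langle u_1^\#*\dots*u_k^\#,\ v_1^\#*\dots*v_k^\#\rangle.\tag{3}$$

Let $y=|\hat h|$, and define $g\in\mathcal P$ by $\hat g(\zeta)=\sqrt\sigma\,y^\#(\sigma\zeta)$ for $|\zeta|\le1/2$. For $k\le1/\sigma$, the $k$-fold convolution of $y^\#$ does not wrap around $\mathbb T$. Plancherel's identity and (3) give
$$m_k(h)\le\sigma^{1-k}\|y^{*k}\|_2^2\le\sigma^{1-k}\|(y^\#)^{*k}\|_2^2=m_k(g).$$
For larger $k$ we use $m_k(h)\le1$. Thus, uniformly for bounded $\theta\ge0$,
$$\psi_h(\theta)\le\psi_g(\theta)-\tfrac12\theta^2\big(m_2(g)-m_2(h)\big)+o(1).\tag{4}$$
Together with Lemma 1(d), this proves (a).

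For (b), write $R=R_S$, $u=\mathbf 1_R*\mathbf 1_R$ and $v(\zeta)=(|R|-|\zeta|)_+$, so that $u\prec v$. Call $S$ *exceptional* if $\|u\|_2=\|v\|_2$. In that case equality holds in
$$\|u\|_2^2\le\langle v,u^\#\rangle\le\|v\|_2\|u\|_2,$$
so $u^\#=v$. In particular, $u$ attains the value $|R|$.

At a maximizer $\zeta$ we have $\zeta-R=R$. The maximizers therefore form a coset of the finite group $\Sigma$ of rotations preserving $R$. If $R$ has $k$ components, then $u(\zeta+z)=|R|-k|z|$ for small $|z|$. Hence the set $\{u>|R|-z\}$ has measure $2z|\Sigma|/k$ for small $z>0$. Since $u^\#=v$, we get $|\Sigma|=k$. The group $\Sigma$ acts freely on the $k$ left endpoints, so $R$ consists of $k$ equal and equally spaced arcs. As $k\le s$, there are at most $s$ exceptional supports up to translation.

Now suppose $S$ is not exceptional, and put $b=1/(36s^3)$. The function $qu$ takes integer values at the points $j/q$ and is linear between them. So $3q^3\|u\|_2^2$ is an integer, and it is smaller than $3q^3\|v\|_2^2=2s^3$. Since $|E_S\setminus R|\le b\sigma$,
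$$\|\mathbf 1_{E_S}*\mathbf 1_{E_S}\|_2^2\le\frac{2s^3-1}{3q^3}+4b\sigma^3\le\big(\tfrac23-8b\big)\sigma^3.\tag{5}$$
Write $I=I(\delta)$ and $\Theta=2I/\delta$. Fix $\kappa\in(0,1)$ with $4\kappa\Theta e^{2\Theta}\le bI/2$. We distinguish two cases.

Suppose first that $|\{y>\kappa/\sqrt\sigma\}|>(1-b)\sigma$. Expand $\|y^\#*y^\#\|_2^2-\|y*y\|_2^2$ as an integral over four superlevel sets of $y$. The integrand is nonnegative by (3). When all four levels are below $\kappa/\sqrt\sigma$, it is at least
$$\tfrac23(1-b)^3\sigma^3-\big(\tfrac23-8b\big)\sigma^3\ge6b\sigma^3$$
by (5). Thus $m_2(g)-m_2(h)\ge6b\kappa^4$. By (4) and Lemma 1(d),
$$J_h(\delta)\ge I+3b\kappa^4I^2/\delta^2-o(1).$$

Otherwise $\hat g\le\kappa$ outside $[-\frac{1-b}2,\frac{1-b}2]$. Restricting $\hat g$ to this interval gives $g_1$ with $\||g|^2-|g_1|^2\|_1\le2\kappa$. Moreover, $|g_1(t)|^2\le(1-b)|g_2((1-b)t)|^2$ for some $g_2\in\mathcal P$. Choose $\theta$ for $g_2$ by Lemma 1(d), and put $\theta'=\theta/(1-b)\le2\Theta$. Then $\psi_{g_1}(\theta')\le\psi_{g_2}(\theta)/(1-b)$, and Lemma 1(b) gives
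$$\theta'\delta-\psi_g(\theta')\ge\frac I{1-b}-4\kappa\Theta e^{2\Theta}\ge(1+b/2)I.$$
By (4), $J_h(\delta)\ge(1+b/2)I-o(1)$. In both cases the gain depends only on $s$ and $\delta$. ■

We next show that, on one short interval, the supremum over a family of functions has essentially the tail of a single function. The proof adapts the hold-out idea of statistical learning. A small part of the sample finds a nearly worst function, and the rest of the sample tests it.

**Lemma 4:** Fix $0<\delta<\delta'$, $A>0$ and $L\ge1$. Let $d\ge2L+1$ and $T=[-Lq,Lq]\cap\mathbb Z$. Let $\mathcal W$ be a family of functions $w=|h|^2$ with $h\in\mathcal H_S$, where all the supports $S$ lie in a fixed set of $Q\ge s$ blocks. When $s=2$, we also allow $w=\nu|h|^2-(1-\nu)|h'|^2$ with $h,h'\in\mathcal H_S$ and $0\le\nu\le1$.

Suppose $J_w(\delta)\ge A$ on $\mathcal W$ and $\mu\ge C\log^2(2s)\log(2Q)$, where $C=C(\delta,\delta',A,L)$. Then $Z=\sup_{w\in\mathcal W}|D_T(w)|$ satisfies
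$$P(Z\ge\delta')\le5e^{-A\mu/(1+\eta)}.$$

*Proof:* Let $\ell=\sum_T\tau_t$ and $\ell_0=\lceil(6L+A)s\mu\rceil$. Since $Ee^\ell\le e^{6Ls\mu}$, we have $P(\ell>\ell_0)\le e^{-A\mu}$. Put $\rho=\ell_0\sigma/p$, so that $s\le\rho=O(s)$.

Let $X(w)=p^{-1}\sum_T\tau_tw(t)$. Let $X^*$ be the supremum of $X(|h|^2)$ over the sequences occurring in $\mathcal W$. If $\ell\le\ell_0$, then $X^*\le B(1+Z)$ for some $B=B(A,L)$. Indeed, $X^*\le1+Z$ when $s\ne2$, and $X^*\le\rho$ when $s=2$.

Define $r\in(0,1)$ by $(B+5)r=(\delta'-\delta)/(1+\delta')$. Take independent Poisson variables $\xi_t$ of mean $r$, independent of $\tau$, and set
$$Y(w)=(rp)^{-1}\sum_{t\in T}\tau_t\xi_tw(t).$$
We claim that, given any $\tau$ with $\ell\le\ell_0$, with probability at least $1/2$,
$$|Y(|h|^2)-X(|h|^2)|\le r(1+Z)\quad\text{for all occurring }h.\tag{6}$$

To prove this, take a small constant $\epsilon$. In the integral defining $h$, round each frequency to the nearest multiple of $1/(kq)$, where $k=\lceil L\rho/\epsilon\rceil$. This gives a trigonometric polynomial $h^\flat$ with
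$$(\ell_0/p)\big||h|^2-|h^\flat|^2\big|\le2\pi\epsilon\quad\text{on }T.$$
The coefficients of $\sqrt{\ell_0/p}\,h^\flat$ have $\ell_1$ norm at most $\sqrt\rho$. Altogether at most $(2k+2)Q=O(Q^2)$ frequencies $\zeta$ occur.

List the $\ell$ vectors $(e(\zeta t))_\zeta$ with $t\in T$ and $\tau_t=1$, and pad the list with zero vectors to length $\ell_0$. Give these vectors the multiplicities $\xi_t$, and give the zero vectors further independent Poisson multiplicities of mean $r$. Conditional on the total multiplicity $m$, this is an independent uniform sample of size $m$ from the list.

For large $C$, we have $|m/(r\ell_0)-1|\le\epsilon$ with probability at least $3/4$. In that case $m\ge r\rho\mu/4$, so Fact B applies with failure probability at most $1/4$. The true and empirical means in Fact B are $X(|h^\flat|^2)$ and $(r\ell_0/m)Y(|h^\flat|^2)$. The left side of (6) is therefore at most an absolute constant times $\epsilon(1+X^*)$. Choosing $\epsilon$ small in terms of $r/B$ proves the claim.

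Using only the products $(\tau_t\xi_t)$, choose $w^*\in\mathcal W$ that maximizes $|Y(w)-\sum_Tw|$ to within $r$. Under (6),
$$|D_T(w^*)|\ge Z-3r(1+Z).$$
Let $T_0=\{t\in T:\tau_t\xi_t=0\}$. Conditional on the products, the $\tau_t$ with $t\in T_0$ are independent Bernoulli variables of mean
$$p'=\frac{pe^{-r}}{1-p+pe^{-r}}\in[(1-r)p,\,p].$$
Put $D^*=p^{-1}\sum_{T_0}(\tau_t-p')w^*(t)$. Under (6),
$$|D_T(w^*)-D^*|\le rY(|w^*|)+r\le(B+2)r(1+Z).$$
So $|D^*|\ge Z-(B+5)r(1+Z)$, which is at least $\delta$ when $Z\ge\delta'$. It follows that
$$P(Z\ge\delta',\ \ell\le\ell_0)\le2P(|D^*|\ge\delta).$$

Finally, condition on the products, which fixes $w^*$. Since $\chi(u)\le\chi(|u|)$, for $\theta\ge0$ we have
$$\log E\exp(\pm\theta pD^*/\sigma)\le(p/\sigma)\psi_{w^*}(\theta).$$
Chernoff's inequality gives $P(|D^*|\ge\delta)\le2e^{-Ap/\sigma}$. As $p/\sigma=\mu/(1+\eta)$, the lemma follows. ■

**Theorem 2:** For each $s$ and $\delta\in(0,1)$ there is $c(s,\delta)>0$ such that the following holds. Fix $\delta$ and $\varepsilon>0$, let $d\to\infty$, and assume either

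(i) $\log^2(2s)\log q=o(\log d)$, or

(ii) $s$ is fixed and $q\le d^{c(s,\delta)}$.

If $(1+\varepsilon)sd\log d/I(\delta)\le M\le N$, then $\delta_{s|d}\le\delta$ w.h.p.

*Proof:* We first reduce the problem to $d$ short intervals. Choose a Schwartz function $G$ with $\|G\|_2=1$ and $\hat G$ supported in $[-\eta/2,\eta/2]$. Poisson summation gives $\sum_{v\in\mathbb Z}|G(y-v)|^2=1$ for all $y$. Choose $L=L(\eta)$ so that
$$\omega(t):=\sum_{v:\,|t/q-v|\le L}|G(t/q-v)|^2\in[1-\eta,1].$$
Let $\mathbf x$ be a unit vector with support $S$. Extend $f=\mathbf{\Phi x}$ periodically, and put $h_v(t)=f(t)G(t/q-v)$. Each $h_v$ is a multiple of an element of $\mathcal H_S$. With $T$ as in Lemma 4, unfolding the periodic sums gives
$$\sum_{v=0}^{d-1}\|h_v\|_2^2=1,\qquad D(\omega|f|^2)=\sum_{v=0}^{d-1}D_{T+vq}(|h_v|^2).\tag{7}$$
Thus $|D(\omega|f|^2)|$ is at most the largest of $d$ variables, each distributed as the $Z$ of Lemma 4 for the family of all $|h|^2$ with $h\in\mathcal H_S$. Since $1-\eta\le\omega\le1$, we also have
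$$|D(|f|^2)|\le\frac{|D(\omega|f|^2)|+\eta}{1-\eta}.\tag{8}$$

Choose $\delta_1<\delta_2<\delta$, and then $\eta$, so that
$$\frac{\delta_2+\eta}{1-\eta}\le\delta,\qquad\frac{\delta_1^2(1+\varepsilon)}{\delta^2(1+\eta)}\ge1+\frac\varepsilon2.$$
In case (ii), require also $\eta\le1/(36s^3)$.

Consider a family of supports inside $Q$ blocks on which $J_h(\delta)\ge bI(\delta)$, for a constant $b>0$. By Lemma 1(a), $J_h(\delta_1)\ge(\delta_1/\delta)^2bI(\delta)$. Suppose $\log^2(2s)\log(2Q)=o(\log d)$. Then Lemma 4, (7) and (8) show that some unit vector supported in the family has $|D(|f|^2)|>\delta$ with probability at most
$$5d^{\,1-b(1+\varepsilon/2)}.\tag{9}$$

Since $q/s\ge\mu\to\infty$, Lemma 3(a) permits any fixed $b<1$. In case (i), apply (9) to all supports at once, with $Q=q$ and $b$ close to $1$.

In case (ii), apply (9) to each support separately, with $Q=s$. Translating the support does not change $|f|$. So the exceptional supports contribute at most $s$ events, each of probability $o(1)$. For the other supports, Lemma 3(b) permits $b=1+\gamma$. With $c(s,\delta)=\gamma/s$ there are at most $q^s\le d^\gamma$ of them, and their total contribution is at most $5d^{-\varepsilon/2}$. ■

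Under (i) or (ii) we have $\log(sd)\sim\log d$. If also $q/(s\log d)\to\infty$, Theorems 1 and 2 place the sharp threshold at $M=sd\log d/I(\delta)$.

*Remark 2:* These results give an actual separation between block RIP and ordinary RIP. Suppose $s$ divides $q$, and keep the limits of Theorem 1. As in [8], the indicator of a residue class modulo $sd$ is the DFT of an $sd$-sparse vector. The $sd$ classes contain independent binomial numbers of selected rows. Each number exceeds $(1+\delta)\mu$ with probability $e^{-(H(\delta)+o(1))\mu}$. So ordinary RIP of order $sd$, with the same normalization, fails w.h.p. for $M\le(1-\varepsilon)sd\log(sd)/H(\delta)$. The constant here is strictly larger than ours, because $I(\delta)\ge KH(\delta/K)>H(\delta)$.

When $q$ is larger, the many non-adjacent supports become the obstruction. For order two we can say exactly when. The calculation resembles that of Derrida's two-level random energy model [18], with the position of the interval as one level and the distance between the two blocks as the other. Define
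$$\Gamma(\alpha)=\begin{cases}4,&0<\alpha\le1/3,\\ 3(1+\alpha),&1/3\le\alpha\le1/2,\\ (\sqrt2+\sqrt\alpha)^2,&\alpha\ge1/2.\end{cases}$$

**Theorem 3:** For $\alpha,\beta>0$ there is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0)$. Let $d\to\infty$, $q=d^{\alpha+o(1)}$ and $M/d\to\infty$, and put $M_\beta=\beta K\delta^{-2}d\log d$.

(a) If $\beta<\Gamma(\alpha)$ and $M\le M_\beta$, then $\delta_{2|d}\ge\delta^\circ_{2|d}>\delta$ w.h.p.

(b) If $\beta>\Gamma(\alpha)$ and $M_\beta\le M\le N$, then $\delta^\circ_{2|d}\le\delta_{2|d}\le\delta$ w.h.p.

*Proof:* Write $\lambda=M/d$ and $e_j(t)=e(jt/q)$.

(a) If $\beta<4$, apply Theorem 1(b). Otherwise $\alpha>1/3$, and there are $y_0,y_1>0$ with
$$y_0+y_1>1,\qquad\beta y_0^2/2<1,\qquad\beta(y_0^2/2+y_1^2)<1+\alpha.\tag{10}$$
For $\alpha\le1/2$, slightly enlarge the pair $(2/3,1/3)$. For $\alpha\ge1/2$, slightly enlarge $(\sqrt2,\sqrt\alpha)/\sqrt{\Gamma(\alpha)}$.

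Take $a$, $T$, $f_0$ and $U$ from the proof of Theorem 1, built from one block. For $j\ne0$ in $\mathbb Z_q$, the function $f=f_0(1+e_j)/\sqrt2$ is the DFT of a unit $2$-block sparse vector, and
$$D_T(|f|^2)=U+V_j,\qquad V_j=D_T(|f_0|^2\operatorname{Re}e_j).$$
Let $n_0=\lfloor\log q\rfloor$. Let $\mathcal J$ consist of $n_0$ times each prime between $n_0$ and $q/n_0^2$, so that $|\mathcal J|=d^{\alpha+o(1)}$. For fixed integers $(k,k')\ne(0,0)$ and distinct $j,j'\in\mathcal J$, the number $kj+k'j'$ is eventually a nonzero multiple of $n_0$ of size $o(q)$. By Weyl's criterion, the points $(t/q,jt/q,j't/q)$, $t\in T$, equidistribute in $[-L,L]\times\mathbb T^2$.

The computation (2), with $\lambda$ in place of $\mu$, therefore gives for $(U,V_j,V_{j'})$ the limit
$$\Lambda(\theta)=\int_{\mathbb R}\int_{\mathbb T^2}\chi\big(a(y)(\theta_0+\theta_1\cos2\pi z+\theta_2\cos2\pi z')\big)\,dz\,dz'\,dy.$$
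This holds along every sequence of distinct pairs, so the resulting bounds are uniform in $j,j'$. The function $\Lambda$ is smooth and convex, and its Hessian at zero is $m_2(a)\operatorname{diag}(1,\frac12,\frac12)$.

Fix a sign, and let $\mathcal E_j=\{\pm U>y_0\delta,\ \pm V_j>y_1\delta\}$. Put $r_0=y_0^2\delta^2/(2K)$ and $r_1=y_1^2\delta^2/K$. Given $\epsilon>0$, take $m_2(a)$ close to $K$, and then take $\delta$ small. Expanding $\Lambda$ and $\Lambda^*$ to second order, Fact C and Chernoff's inequality give, for large $d$,
$$P(\mathcal E_j)\ge e^{-\lambda(r_0+r_1+\epsilon\delta^2)},\qquad P(\mathcal E_j\cap\mathcal E_{j'})\le e^{-\lambda(r_0+2r_1-\epsilon\delta^2)}.$$
The second moment inequality yields
$$\frac1{P(\bigcup_j\mathcal E_j)}\le\frac{e^{\lambda(r_0+r_1+\epsilon\delta^2)}}{|\mathcal J|}+e^{\lambda(r_0+3\epsilon\delta^2)}.$$
Since $\lambda\le\beta K\delta^{-2}\log d$, (10) shows that the right side is $o(d)$ for small $\epsilon$. As $N/|T|$ has order $d$, Lemma 2 applies with $\delta'=(y_0+y_1)\delta$ for both signs. Now use (1).

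(b) By translation it suffices to treat $S=\{0,j\}$. Call $j$ *generic* if both $j$ and $2j$ are at distance at least $4$ from $q\mathbb Z$. Only boundedly many $j$ are not generic.

For generic $j$, write $h\in\mathcal H_S$ as $h_1+e_jh_2$, where $h_1,h_2$ have spectrum in $E_{\{0\}}$. Then $h'=h_1-e_jh_2$ is also in $\mathcal H_S$. Put
$$W_0=|h_1|^2+|h_2|^2,\qquad W_1=2\operatorname{Re}(\bar h_1h_2e_j).$$
Here $\sigma=2(1+\eta)/q<4/q$. Lemma 3(a) for one block and the triangle inequality give $\|W_0\|_2^2\le K\sigma/2$. Both $W_0$ and $\bar h_1h_2$ have spectrum in $[-\sigma/2,\sigma/2]$. Since $j$ is generic,
$$\langle W_0,W_1\rangle=0,\qquad\|W_1\|_2^2=2\|h_1h_2\|_2^2\le\tfrac12\|W_0\|_2^2.$$
Let $u=\min(1,1/\sqrt{2\alpha})$ and $\nu=(1+u)/2$. Then
$$w=\nu|h|^2-(1-\nu)|h'|^2=uW_0+W_1\quad\text{satisfies}\quad m_2(w)\le(2u^2+1)K/4.$$

We apply Lemma 4 to the following families, separately for each $j$ and each interval $T+vq$. In each row, $m$ bounds $m_2$, and the number of applications is at most $d^{b+o(1)}$.

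| Family | $s$ | $m$ | $b$ | $z=\delta\sqrt{2bms/(\beta K)}$ |
|---|---|---|---|---|
| $\lvert h\rvert^2$, $S=\{0\}$ | 1 | $K$ | 1 | $\delta\sqrt{2/\beta}$ |
| $\lvert h\rvert^2$, $j$ not generic | 2 | $K$ | 1 | $\delta\sqrt{4/\beta}$ |
| $w$, $j$ generic | 2 | $(2u^2+1)K/4$ | $1+\alpha$ | $\delta\sqrt{(1+\alpha)(2u^2+1)/\beta}$ |

Fix $\epsilon>0$ with $(1+2\epsilon)\sqrt{\Gamma(\alpha)/\beta}<1$. Since $H(x)\sim x^2/2$ as $x\to0$, for small $\delta$ and $\eta$ each row satisfies
$$\frac{\lambda}{s(1+\eta)}\,mH\big((1+\epsilon)z/m\big)\ge(1+\epsilon)b\log d.$$
By Lemmas 1(a) and 4 and a union bound, w.h.p. every supremum is at most the corresponding $(1+2\epsilon)z$.

For generic $j$, write $f=\mathbf{\Phi x}=f_1+e_jf_2$ and $f'=f_1-e_jf_2$, where $f_1,f_2$ are DFTs of vectors supported on $\mathbf b_0$. Then
$$|f|^2=(1-u)(|f_1|^2+|f_2|^2)+\big[\nu|f|^2-(1-\nu)|f'|^2\big].$$
Apply (7) to each term. The windowed versions of $f$ and $f'$ have equal norms and, after normalization, form a pair $h,h'$ as above. Hence
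$$|D(\omega|f|^2)|\le\frac{(1+2\epsilon)\delta}{\sqrt\beta}\Big[(1-u)\sqrt2+\sqrt{(1+\alpha)(2u^2+1)}\Big].$$
The bracket equals $\sqrt{3(1+\alpha)}$ for $\alpha\le1/2$ and $\sqrt2+\sqrt\alpha$ for $\alpha\ge1/2$. For non-generic $j$, the same bound holds with the bracket replaced by $2$. In every case the bracket is at most $\sqrt{\Gamma(\alpha)}$. Taking $\eta$ small in (8) completes the proof. ■

## IV. Numerical Values

The table lists coefficients of $sd\log d$ in the regime where Theorems 1 and 2 both apply. The entries are evaluated from the formulas above, rather than simulated.

| $\delta$ | Threshold $1/I(\delta)$, by Lemma 1(c) | Lower bound with free rescaling | Lower bound for ordinary RIP, $s\mid q$ |
|---|---|---|---|
| 1/2 | between 6.34 and 6.71 | 3.89 | 9.24 |
| 1/4 | between 23.7 and 24.6 | 19.1 | 34.5 |
| 1/10 | between 141.8 and 144.0 | 130.5 | 206.5 |

The recovery criterion used in [1] is block RIP of order $4s$ with constant $1/2$. In this regime, with the normalization of Definition 2, its threshold lies between $25.3\,sd\log d$ and $26.9\,sd\log d$. With free rescaling, at least $15.5\,sd\log d$ measurements are still needed.

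## V. Conclusions

Under either long-block condition of Theorem 2, and with $q/(s\log d)\to\infty$, the threshold for block RIP is $sd\log d/I(\delta)$. In this regime the factor $\log q\log^2s$ in the bound of Pan and Gao can be removed, while the remaining logarithm cannot. With free rescaling, our upper and lower bounds agree up to a factor $1+O(\delta)$. For order two and $q=d^{\alpha+o(1)}$, the threshold is $K\Gamma(\alpha)\delta^{-2}d\log d$ to leading order as $\delta\to0$, so some restriction on $q$ in Theorem 2 is necessary.

These results concern block RIP under Bernoulli row selection. They do not bound the number of measurements for designed rows or for other recovery criteria. The analogue of $\Gamma$ for $s\ge3$ is not determined here.
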